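# Sharp Dimension Thresholds for Joint Diagonalization over the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when $N$ self-adjoint matrices of order $n$ can be made simultaneously diagonal by compression to an orthonormal $p$-frame, and when every second-order stationary point of the off-diagonal residual is such a frame. For Hermitian matrices, the largest $p$ that is always attainable is exactly $\lceil n/(\lfloor N/2\rfloor+1)\rceil$. For real symmetric matrices, the same formula holds up to an additive error of two, and it is exact in infinitely many cases. For large $N$ this doubles the greedy bound of Knill, Laflamme and Viola, and it determines the least independence number of an operator system of given dimension. Over the real Stiefel manifold, every second-order stationary point has zero residual if $n\ge (N+1)(p-1)$, whereas local minimizers with positive residual can occur if $n\le N(p-1)$. Thus, in the worst case, local methods need about twice the dimension that existence needs. For a planted signal with Gaussian noise and fixed $p$, this gap disappears: as $n/N$ crosses $(p-1)/2$, the problem passes from having no exact solution to having only exact second-order stationary points.

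## 1. Introduction

This paper studies the joint diagonalization problem

$$
\min_{X\in\mathbb R^{n\times p}}\ f(X):=\sum_{a=1}^N\big\|\operatorname{off}(X^\top A_aX)\big\|^2\qquad\text{s.t.}\quad X^\top X=I_p, \tag{JD}
$$

where $A_1,\dots,A_N$ are real symmetric matrices, $p\le n$, and $\operatorname{off}$ replaces the diagonal of a matrix by zero. We call a feasible $X$ with $f(X)=0$ an *exact frame*. The same term is used for Hermitian data, with $X\in\mathbb C^{n\times p}$ and $X^*$ in place of $X^\top$.

Zhang, Liu, Xiao and Tang [1] use the tensor form of (JD) to test their constraint dissolving penalty function. Their data consist of a jointly diagonalizable signal plus noise. Despite the noise, their local solvers reach values that are essentially zero. This raises two questions. How large must $n$ be for exact frames to exist regardless of the data? And how large must it be for second-order stationarity to imply exactness?

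**Remark 1.** For a tensor-tensor product with a real invertible transform, a tensor is f-diagonal exactly when its transformed frontal slices are diagonal. Our existence results therefore apply slice by slice to the tensor problem of [1] with symmetric data. If the transform is orthogonal, the objective is a sum of independent copies of (JD), and our results on stationary points apply too.

### 1.1 Related Works

Joint diagonalization has mostly been studied for nearly commuting matrices with $p=n$ [2, 3], or by maximizing the diagonal part when $p<n$ [4]. For arbitrary data, one can build an exact frame greedily, choosing each column orthogonal to all earlier columns $x_j$ and all $A_ax_j$. This gives $p=\lceil n/(N+1)\rceil$, the bound of Knill, Laflamme and Viola [5] for classical codes under general quantum noise. Taking eigenvectors of a compression of $A_1$ at each step improves it to $\lceil n/N\rceil$. Such constructions underlie the general bounds for quantum codes and joint higher-rank numerical ranges [5, 6]. The largest size of an exact frame is the independence number of Duan, Severini and Winter [7]. Weaver [8] studies related Turán problems.

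The closest topological work is that of Blagojević and Karasev [9], who treat real frames and arbitrary odd symmetric functions. Their general criterion amounts to the nonvanishing of $\prod_{i<j}(t_i+t_j)^{N+1}$ modulo $2$ and $t_1^n,\dots,t_p^n$. This requires $n>2^s(p-1)$, where $2^s$ is the largest power of two not exceeding $N+1$, so it can lose a factor of two. We use integral classes instead. The coefficient that appears is Dyson's constant term [10], which Karasev and Petrov [11] used as a topological obstruction in a different problem. The real case $p=2$ belongs to the theory of nonsingular bilinear maps and phase retrieval, where polynomial multiplication and parity arguments are standard [12].

For independent Gaussian equations on a sphere, Montanari and Subag [13] find negative curvature inside the kernel of the Jacobian. We borrow this idea in Section 5. In (JD), however, different equations share the same random matrices, and the multiplier is an indefinite matrix that can dominate the noise.

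### 1.2 Contributions

Throughout the paper,
$$m:=\lfloor N/2\rfloor+1 .$$
Table 1 summarizes the results. The main one is Theorem 3.1, which determines the complex existence threshold for all parameters, and the real one up to two columns.

| Property | Holds if | Fails if |
|---|---|---|
| All Hermitian data have an exact frame | $n\ge m(p-1)+1$ | $n\le m(p-1)$ |
| All real data have an exact frame | $n\ge 2m\lceil p/2\rceil$; or $n\ge m(p-1)+1$ with $m$ a power of two | $n\le m(p-1)$ |
| For all real data, all second-order stationary points are exact | $n\ge (N+1)(p-1)$ | $n\le N(p-1)$ |
| The same, with high probability, for noisy planted data ($p$ fixed, $N\to\infty$) | $n\ge(1+\varepsilon)N(p-1)/2$ | $n\le N(p-1)/2$ |

*Table 1. Dimension thresholds for (JD), with $2\le p\le n$.*

### 1.3 Organization

Section 2 fixes notation and records the tools we need. Section 3 determines when exact frames exist. Section 4 treats stationary points for arbitrary data, and Section 5 treats noisy data. Section 6 concludes.

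## 2. Preliminaries

### 2.1 Notations and terminologies

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the operator norm. The feasible set of (JD) is $\mathrm{St}(p,n)$, the columns of $X$ are $x_1,\dots,x_p$, and $A_0:=I_n$. The space of real symmetric $p\times p$ matrices with zero diagonal is $\mathbb S_0$. Polynomials of degree less than $d$ form the space $\mathcal P_d$.

For $\mathbb F\in\{\mathbb R,\mathbb C\}$, let $p_{\mathbb F}(n,N)$ be the largest $p$ such that every $N$-tuple of self-adjoint matrices on $\mathbb F^n$ has an exact $p$-frame. It is nondecreasing in $n$, by compression to a subspace, and nonincreasing in $N$.

### 2.2 Optimality conditions

Put $R_a=(r_{a,ij}):=\operatorname{off}(X^\top A_aX)$. Apply the standard optimality conditions [14] to $f/4$. A point $X\in\mathrm{St}(p,n)$ is *first-order stationary* if

$$
\sum_aA_aXR_a=X\Lambda\quad\text{for a symmetric matrix }\Lambda. \tag{1}
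$$

Multiplying by $X^\top$ shows that

$$
\Lambda-\sum_aR_a^2\in\mathbb S_0. \tag{2}
$$

The point is *second-order stationary* if, in addition, the form

$$
\mathcal Q(Z):=\sum_a\sum_{i<j}\big(z_i^\top A_ax_j+x_i^\top A_az_j\big)^2+\sum_a\operatorname{tr}(R_aZ^\top A_aZ)-\operatorname{tr}(\Lambda Z^\top Z) \tag{3}
$$

is nonnegative whenever $X^\top Z+Z^\top X=0$.

### 2.3 Standard tools

We use two facts about vector bundles over closed manifolds [15].

* **(T1)** If the top Chern class of a complex vector bundle is nonzero, every continuous section has a zero.
* **(T2)** Suppose the rank of a real vector bundle equals the dimension of its base. If some smooth section has an odd number of zeros, all nondegenerate, then every continuous section has a zero.

We also use three facts from random matrix theory [16, 17].

* **(G1)** An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $s$ with probability at most $2e^{-s^2/(2L^2)}$.
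* **(G2)** An $L$-Lipschitz real function, applied spectrally to symmetric matrices, is $L$-Lipschitz in the Frobenius norm.
* **(G3)** Let $B$ be $\nu\times\nu'$ with independent $\mathcal N(0,1/\nu')$ entries, where $\nu\to\infty$ and $\nu/\nu'$ stays in a compact subset of $(0,1)$. With probability tending to one, the eigenvalues of $BB^\top$ lie in a fixed compact subset of $(0,\infty)$, and their empirical variance is bounded away from zero.

## 3. Existence of exact frames

In this section we first find obstructions to exactness and then prove matching existence results.

### 3.1 Obstructions

**Proposition 3.1.** *For $\mathbb F=\mathbb R$ or $\mathbb C$, we have $p_{\mathbb F}(n,N)\le\lceil n/m\rceil$.*

*Proof.* Identify $\mathbb F^n$ isometrically with $\mathcal P_n\subset L^2(0,1)$, and let $A_a$ represent the form $\int_0^1t^a\,\overline{x(t)}\,y(t)\,dt$. Let $x_1,\dots,x_p$ be an exact frame. Since $2m-2\le N$, we have $t^bx_i\perp t^cx_j$ for $i\ne j$ and $0\le b,c<m$. Hence the spaces $x_i\mathcal P_m$ are mutually orthogonal. Each has dimension $m$ and lies in $\mathcal P_{n+m-1}$. Therefore $pm\le n+m-1$. ∎

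Generic data are not much easier than this example.

**Proposition 3.2.** *If $n<(N+1)(p-1)/2+1$, the real tuples that have an exact $p$-frame form a Lebesgue null set.*

*Proof.* For fixed $X$, exactness imposes $N\binom p2$ independent linear conditions on the data. The hypothesis says that this number exceeds $\dim\mathrm{St}(p,n)=np-p(p+1)/2$. Thus the manifold of pairs (data, exact frame) has smaller dimension than the space of data, and its projection is null. ∎

### 3.2 Hermitian data

**Lemma 3.1.** *For $q\ge1$, the coefficient of $(t_1\cdots t_q)^{m(q-1)}$ in $\prod_{i<j}(t_i-t_j)^{2m}$ is nonzero.*

*Proof.* On the unit torus, $(t_i-t_j)^2=-t_it_j|t_i-t_j|^2$. Up to sign, the coefficient is therefore the mean of $\prod_{i<j}|t_i-t_j|^{2m}$ over the torus, which is positive. ∎

**Proposition 3.3.** *If $n=m(p-1)+1$, any $2m-1$ Hermitian matrices of order $n$ have an exact $p$-frame.*

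*Proof.* Over $(\mathbb{CP}^{n-1})^p$, let $L_i$ be the $i$th tautological line bundle, $\Pi_i$ the orthogonal projection onto its fiber, and $t_i=c_1(L_i)$. The maps
$$\Pi_iA_a|_{L_j},\qquad i<j,\quad 0\le a\le 2m-1,$$
form a continuous section of $\bigoplus_{i<j}\operatorname{Hom}(L_j,L_i)^{\oplus 2m}$. The top Chern class of this bundle is
$$\prod_{i<j}(t_i-t_j)^{2m}\in\mathbb Z[t_1,\dots,t_p]/(t_1^n,\dots,t_p^n).$$
By Lemma 3.1, it contains $(t_1\cdots t_p)^{n-1}$ with nonzero coefficient. By (T1), the section has a zero. Choose a unit vector in each line at that zero. The equations with $a=0$ make these vectors orthonormal, and the remaining equations make the frame exact. ∎

### 3.3 Real symmetric data

Real line bundles have only torsion characteristic classes. To recover the integral obstruction, we group the columns into oriented planes.

**Proposition 3.4.** *If $n=2mq$, any $2m-1$ real symmetric matrices of order $n$ have an exact $2q$-frame.*

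*Proof.* The case $m=1$ is the spectral theorem, so let $m\ge2$. Let $\mathcal G$ be the Grassmannian of oriented planes in $\mathbb R^n$. Rotation by a right angle makes its tautological bundle a complex line bundle, with Chern class $t$.

Sending an oriented orthonormal basis $(x,y)$ to $[x+\mathrm iy]$ identifies $\mathcal G$ with the smooth quadric $\{z^\top z=0\}\subset\mathbb{CP}^{n-1}$. Under this identification, $t$ is the hyperplane class up to sign. Hence $t^{n-1}=0$ and $\int_{\mathcal G}t^{n-2}=\pm2$.

Over $\mathcal G^q$ we have plane bundles $E_i$, projections $\Pi_i$ and classes $t_i$. A real linear map splits into its complex linear and antilinear parts. Thus $\operatorname{Hom}_{\mathbb R}(E_j,E_i)$ is a sum of two complex line bundles, with classes $t_i-t_j$ and $t_i+t_j$. The traceless symmetric endomorphisms of $E_i$ are its antilinear endomorphisms, and they form a line bundle with class $2t_i$.

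Consider the section whose components are

* the maps $\Pi_iA_a|_{E_j}$, for $i<j$ and $0\le a\le 2m-1$;
* the traceless parts of $\Pi_iA_a|_{E_i}$, for all $i$ and $2\le a\le2m-1$.

Its bundle has top Chern class
$$\prod_{i<j}(t_i^2-t_j^2)^{2m}\prod_i(2t_i)^{2m-2}.$$
Since $2m(q-1)+2m-2=n-2$, Lemma 3.1 shows that this is a nonzero multiple of $(t_1\cdots t_q)^{n-2}$. By (T1), the section has a zero.

At that zero, the planes are mutually orthogonal for each of $A_0,\dots,A_{2m-1}$, and $A_2,\dots,A_{2m-1}$ compress to scalars on each plane. An orthonormal eigenbasis of the compression of $A_1$ in each plane gives the frame. ∎

When $m$ is a power of two, nothing is lost over the reals.

**Proposition 3.5.** *If $m$ is a power of two and $n=m(p-1)+1$, any $2m-1$ real symmetric matrices of order $n$ have an exact $p$-frame.*

*Proof.* The group $\Gamma$ of signed permutations of columns acts freely on $\mathrm{St}(p,n)$. The map $X\mapsto(R_1,\dots,R_{2m-1})\in\mathbb S_0^{2m-1}$ is equivariant. It therefore defines a section of a vector bundle over $\mathrm{St}(p,n)/\Gamma$, and this bundle does not depend on the data. Its rank and the dimension of its base both equal $(2m-1)\binom p2$. By (T2), it suffices to give one tuple with an odd number of zeros, all nondegenerate.

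Choose distinct real nodes $\tau_1,\dots,\tau_{mp}$. On $\mathcal P_n$ consider the forms
$$\langle x,y\rangle_a=\sum_s\tau_s^a\,x(\tau_s)y(\tau_s),\qquad 0\le a\le 2m-1,$$
with $\langle\cdot,\cdot\rangle_0$ as the inner product. Evaluation at the nodes identifies $\mathcal P_{mp}$ with $\mathbb R^{mp}$.

For an exact frame, the spaces $W_i=x_i\mathcal P_m$ are mutually orthogonal, so they fill $\mathbb R^{mp}$. Since $a=2m-1$ is included, we also have $\operatorname{diag}(\tau)W_i\perp W_j$ for $i\ne j$. Each $W_i$ is thus invariant under $\operatorname{diag}(\tau)$, and so is a coordinate subspace. We obtain a partition of the nodes into sets $I_1,\dots,I_p$ of size $m$, and $x_i$ is a multiple of $\prod_{s\notin I_i}(t-\tau_s)$.

Conversely, each such partition gives an exact frame. The number of zeros is therefore
$$\frac{(mp)!}{(m!)^p\,p!}=\prod_{j=1}^p\binom{jm-1}{m-1},$$
which is odd by Lucas' theorem.

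Finally, let $Z$ be a tangent vector in the kernel of the linearized section at one of these zeros. For $i\neq j$,
$$\sum_s\tau_s^a\,(z_ix_j+x_iz_j)(\tau_s)=0,\qquad 0\le a\le2m-1.$$
Only the $2m$ nodes in $I_i\cup I_j$ contribute. By Vandermonde's determinant, $z_ix_j+x_iz_j$ vanishes at each of them. Hence $z_i$ vanishes on $I_j$ for all $j\ne i$, so $z_i$ is a multiple of $x_i$. Tangency gives $z_i=0$, which proves nondegeneracy. ∎

### 3.4 The existence threshold

**Theorem 3.1.** *For all $n\ge1$ and $N\ge0$,*
$$
p_{\mathbb C}(n,N)=\Big\lceil\frac nm\Big\rceil,\qquad 2\Big\lfloor\frac n{2m}\Big\rfloor\le p_{\mathbb R}(n,N)\le\Big\lceil\frac nm\Big\rceil .
$$
*The two real bounds differ by at most two. Moreover, $p_{\mathbb R}(n,N)=\lceil n/m\rceil$ if $2m$ divides $n$ or $m$ is a power of two.*

*Proof.* The upper bounds are Proposition 3.1. For the lower bounds, note that $N\le2m-1$, and that $p=\lceil n/m\rceil$ satisfies $m(p-1)+1\le n$. Now apply monotonicity and Propositions 3.3–3.5. ∎

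**Remark 2.** The two fields can differ. Xu [18] found six orthogonal projections on $\mathbb R^4$ whose quadratic forms determine a vector up to sign. No two nonzero vectors are orthogonal for all six forms. Normalizing their sum to $I_4$ by a congruence gives $p_{\mathbb R}(4,5)=1$, whereas $p_{\mathbb C}(4,5)=2$.

An *operator system* is a subspace $\mathcal S\subset\mathbb C^{n\times n}$ that contains $I_n$ and is closed under adjoints. Its independence number $\alpha(\mathcal S)$ is the largest number of unit vectors with $x_i^*Ax_j=0$ for all $A\in\mathcal S$ and $i\ne j$.

**Corollary 3.1.**

1. *For $1\le d\le n^2$, the minimum of $\alpha(\mathcal S)$ over operator systems of dimension $d$ is $\big\lceil n/\lceil d/2\rceil\big\rceil$.*
2. *If $n\ge m(N+1)(k-1)+1$, any $N$ Hermitian matrices of order $n$ compress to scalar matrices on a common $k$-dimensional subspace.*

*Proof.* For the first part, apply Theorem 3.1 to a Hermitian basis $I_n,A_1,\dots,A_{d-1}$. If the extremal tuple and $I_n$ span fewer than $d$ dimensions, enlarge their span; this cannot increase $\alpha$.

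The second part follows the argument of [5]. Take an exact frame with $p=(N+1)(k-1)+1$. By Tverberg's theorem, the points $(x_i^*A_ax_i)_a\in\mathbb R^N$ split into $k$ classes $I_1,\dots,I_k$ whose convex hulls share a point. Let $w_i$ be the corresponding convex weights. The vectors $\sum_{i\in I_s}\sqrt{w_i}\,x_i$ span the required subspace. ∎

For large $N$, the second part halves the sufficient dimension $(N+1)^2(k-1)$ of [6].

## 4. Stationary points for arbitrary data

From now on the data are real and $p\ge2$. In this section we show that excluding inexact second-order stationary points takes about twice the dimension found above.

### 4.1 Negative curvature at inexact points

**Theorem 4.1.** *If $n\ge(N+1)(p-1)$, every second-order stationary point of (JD) is an exact frame.*

*Proof.* Let $X$ satisfy (1) with $f(X)>0$. After permuting columns, $\varrho:=\sum_ar_{a,12}^2>0$. For $\theta\in\mathbb R$ and $w\perp\operatorname{range}X$, take the tangent vector
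$$z_1=w+\theta x_2,\qquad z_2=-\theta x_1,\qquad z_j=0\quad(j\ge3).$$
Define three vectors in $\mathbb R^{N(p-1)}$, indexed by $(a,j)$ with $j\geq2$:
$$r=(r_{a,1j}),\qquad y=(r_{a,2j}),\qquad d=(z_1^\top A_ax_j+x_1^\top A_az_j).$$
Here $r_{a,22}=0$. By (2), $\Lambda_{11}=\|r\|^2$ and $\Lambda_{22}=\|y\|^2+\varrho$.

Along $Z$, the derivative of $r$ is $d$, and that of $r_{a,2j}$ is $-\theta r_{a,1j}$ for $j\ge3$. First-order stationarity therefore gives $\langle r,d-\theta y\rangle=0$. So the linear map $(w,\theta)\mapsto d-\theta y$ sends a space of dimension $n-p+1\ge N(p-1)$ into the hyperplane $r^\perp$. We may thus choose $(w,\theta)\ne0$ with $d=\theta y$.

Multiplying the second column of (1) by $z_1^\top$ gives
$$\sum_ar_{a,12}\,z_1^\top A_ax_1=\theta\Lambda_{22}-\langle y,d\rangle=\theta\varrho .$$
The three terms of (3) are then
$$\theta^2\big(\|y\|^2+\|r\|^2-\varrho\big),\qquad-2\theta^2\varrho,\qquad-\|r\|^2\big(\|w\|^2+\theta^2\big)-\theta^2\big(\|y\|^2+\varrho\big).$$
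Their sum is $\mathcal Q(Z)=-4\theta^2\varrho-\|r\|^2\|w\|^2<0$. ∎

### 4.2 Inexact local minimizers

**Theorem 4.2.** *If $p\le n\le N(p-1)$, there are data for which (JD) has a local minimizer with positive value.*

*Proof.* Necessarily $N\ge2$. Compressing the data to a subspace that contains the frame preserves local minimality, so we may take $n=N(p-1)$. Label an orthonormal basis by
$$e_1,\dots,e_p;\qquad b_a\ \ (3\le a\le N);\qquad c_{aj}\ \ (1\le a\le N,\ a\ne2,\ 3\le j\le p).$$
Write $u\odot v=uv^\top+vu^\top$. For small $\rho>0$, set
$$
\begin{aligned}
A_1&=\rho\,e_1\odot e_2+A',\qquad A'=\sum_{j\ge3}e_j\odot c_{1j}+\sum_{a\ge3}\Big(b_ab_a^\top-\sum_{j\ge3}c_{aj}c_{aj}^\top\Big),\\
A_2&=e_1e_1^\top-e_2e_2^\top,\qquad A_a=b_a\odot(e_1-e_2)+\sum_{j\ge3}e_j\odot c_{aj}\quad(a\ge3).
\end{aligned}
$$
At $X^0=(e_1,\dots,e_p)$ we have $f=2\rho^2$. The space $V=\operatorname{span}\{e_1,e_2,b_3,\dots,b_N\}$ is invariant under all the data.

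Put $u_i=x_i-e_i$ for $i=1,2$. For $j\ge3$, let $v_j$ be the projection of $x_j$ onto $V$. Write $\zeta=(u_1,u_2,v_3,\dots,v_p)$. Let $\Theta(X)$ be the vector with entries

* $\|x_i\|^2-1$, for $i\le2$;
* $x_i^\top A_ax_j$, for $0\le a\le N$, $i\le2$ and $j>i$, except $g:=x_1^\top A_1x_2$.

On the manifold, $f/2\ge g^2+\|\Theta\|^2$.

By invariance of $V$, the polynomial map $\Theta$ vanishes whenever $\zeta=0$. Let $L$ be its derivative in $\zeta$ at $X=X^0$ and $\rho=0$. For feasible $X$ with $\|X-X^0\|\le\rho$,

$$
\Theta=L\zeta+O(\rho\|\zeta\|),\qquad g=\rho+u_1^\top A'u_2+O(\rho\|\zeta\|^2), \tag{4}
$$

with constants independent of $\rho$. The second estimate uses $A'e_1=A'e_2=0$ and $e_i^\top x_i=1-\|u_i\|^2/2$.

Suppose $L\zeta=0$. The normalizations and the equations with $a=0,1,2$ show that $u_1,u_2$ are orthogonal to all $e_j$ and $c_{1j}$, and that every $v_j$ is orthogonal to $e_1,e_2$. The equations with $a\ge3$ read
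$$b_a^\top u_1=b_a^\top u_2,\qquad -c_{aj}^\top u_1=c_{aj}^\top u_2=b_a^\top v_j .$$
Hence on $\ker L$,
$$u_1^\top A'u_2=\sum_{a\ge3}(b_a^\top u_1)^2+\sum_{a,j\ge3}(b_a^\top v_j)^2,$$
and this is positive unless $\zeta=0$. By compactness, there are $\kappa,c>0$ such that $u_1^\top A'u_2+\kappa\|L\zeta\|^2\ge c\|\zeta\|^2$ for all $\zeta$.

Combining this with (4) and $g^2\ge\rho^2+2\rho(g-\rho)$, we get for small $\rho$
$$
\tfrac12f(X)\ge\rho^2+2\rho\,u_1^\top A'u_2+\tfrac12\|L\zeta\|^2-O(\rho^2\|\zeta\|^2)\ge\rho^2+c\rho\|\zeta\|^2 .
$$
Thus $X^0$ is a local minimizer. ∎

These minimizers are nonglobal whenever Theorem 3.1 guarantees an exact frame. For given $n$ and $p$, Theorems 4.1 and 4.2 leave at most one value of $N$ undecided, and none if $p-1$ divides $n$.

## 5. Stationary points for noisy data

In this section we consider a Gaussian version of the test data in [1]:

$$
A_a=A_a^0+\gamma G_a,\qquad \gamma>0. \tag{5}
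$$

The $A_a^0$ are deterministic symmetric matrices whose ranges lie in a common subspace $\mathcal U$ of dimension $p$. The $G_a$ are independent GOE matrices, with variance $1/n$ off the diagonal and $2/n$ on it.

Fix $p\ge2$ and $\varepsilon>0$, and let $N\to\infty$. In Lemmas 5.1–5.3 we assume

$$
(1+\varepsilon)N(p-1)/2\le n<(N+1)(p-1). \tag{6}
$$

The positive constants $c,C$, and all asymptotic estimates, depend only on $p$ and $\varepsilon$.

Put $\nu=n-p$. For $X\in\mathrm{St}(p,n)$ with orthonormal complement $X_\perp$, define
$$B_a=X_\perp^\top G_aX,\qquad D_a=X_\perp^\top G_aX_\perp,\qquad B=(B_1,\dots,B_N)\in\mathbb R^{\nu\times Np}.$$
For fixed $X$, the entries of $B$ are independent $\mathcal N(0,1/n)$ variables. The $D_a$ are independent GOE matrices, independent of $B$.

For $K\in\mathbb R^{\nu\times p}\cong\mathbb R^p\otimes\mathbb R^\nu$, let
$$JK=\big(\operatorname{off}(K^\top B_a+B_a^\top K)\big)_a\in\mathbb S_0^N .$$
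Let $P$ be the orthogonal projector onto $\ker J$. We always have
$$\operatorname{tr}P\ge k_0:=\nu p-N\tbinom p2\ge cn .$$
Write $\bar P$ for the $p\times p$ matrix formed by the traces of the $\nu\times\nu$ blocks of $P$. Finally, for $Y_1,\dots,Y_N,S\in\mathbb S_0$ with $\sum_a\|Y_a\|^2+\|S\|^2=1$, put
$$H=\sum_aY_a\otimes D_a-S\otimes I_\nu .$$

### 5.1 The kernel of the Jacobian

**Lemma 5.1.** *There is $\delta>0$ such that, for each fixed $X$, we have $JJ^*\succeq\delta^2I$ with probability $1-o(1)$.*

*Proof.* Stack an element of $\mathbb S_0^N$ as a matrix $\mathbf Y\in\mathbb R^{Np\times p}$, so that $J^*\mathbf Y=2B\mathbf Y$. We will choose constants $p^{-1/2}=\delta_1>\dots>\delta_{p+1}>0$ in turn. With the convention $\sigma_{p+1}=0$, the unit sphere of $\mathbb S_0^N$ is covered by the sets
$$\mathcal Y_r=\{\|\mathbf Y\|=1,\ \sigma_r(\mathbf Y)\ge\delta_r,\ \sigma_{r+1}(\mathbf Y)<\delta_{r+1}\},\qquad 1\le r\le p .$$

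Fix $r$ and write $\eta=\delta_{r+1}$. Each $\mathbf Y\in\mathcal Y_r$ satisfies $\|\mathbf Y\Pi\|\le C\eta$ for some orthogonal projector $\Pi$ of rank $p-r$. We may take $\Pi$ from an $\eta$-net of size $(C/\eta)^{p^2}$.

The map $Y\mapsto Y\Pi$ on $\mathbb S_0$ has kernel of dimension at most $\binom r2$. Indeed, the symmetric matrices supported on a given $r$-dimensional space form a space of dimension $\binom{r+1}2$, on which at least $r$ diagonal entries are independent functionals. By compactness in $\Pi$, all but $\binom r2$ singular values of this map are at least $c$.

Hence $\mathbf Y$ lies within $C\eta$ of a subspace of dimension $N\binom r2$ determined by $\Pi$. It follows that $\mathcal Y_r$ contains a $C\eta$-net of size at most $(C/\eta)^{N\binom r2+p^2}$.

At a point of this net, $\|B\mathbf Y\|^2$ stochastically dominates $\delta_r^2\chi^2_{\nu r}/n$. So for any fixed $C'$,
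$$\Pr\big(\|B\mathbf Y\|\le C'\eta\big)\le(CC'\eta/\delta_r)^{\nu r}.$$
By (6), $\nu r-N\binom r2\ge cN$. The union bound over the net therefore tends to zero if $\eta$ is a small enough constant, given $\delta_r$. Also $\|B\|_2\le C$ with probability $1-o(1)$. Taking $C'$ large, we obtain $\|B\mathbf Y\|\ge\eta$ on all of $\mathcal Y_r$. The lemma follows with $\delta=\delta_{p+1}$. ∎

This spectral gap need not hold at all frames simultaneously. The next lemma gives a weaker statement that does.

**Lemma 5.2.** *With probability $1-o(1)$, simultaneously for all $(X,Y_1,\dots,Y_N,S)$, the quantities*
$$\bar P,\qquad\operatorname{tr}(PH),\qquad\|PHP\|^2$$
*differ from their expectations by $o(n)$.*

*Proof.* Let $\mathcal E$ be the event that $\|\sum_a\theta_aG_a\|_2\le C$ for all unit $\theta\in\mathbb R^N$. Since $N=O(n)$, a union bound over nets of the unit spheres in $\mathbb R^N$ and $\mathbb R^n$ gives $\Pr(\mathcal E)\ge1-e^{-n}$ for large $C$. The same argument shows that $\|H\|_2$ has bounded moments. On $\mathcal E$, both $\|J\|_2$ and $\|H\|_2$ are $O(1)$ for all parameters.

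Let $\Psi=\varphi(J^*J)$, where $\varphi(t)=\max\{0,1-t/\delta^2\}$. Let $T$ be an entry of one of the three quantities, with $\Psi$ in place of $P$.

The matrices of $J$ and $H$ are $O(1)$-Lipschitz functions of $(G_a)$ in the Frobenius norm. By (G2), $T$ is therefore $O(\sqrt n)$-Lipschitz on $\mathcal E$, and it is $O(n)$ there. Extend it to all $(G_a)$ with the same two bounds. The entries of $G_a$ have variance $O(1/n)$. So by (G1), the extension deviates from its mean by more than $n^{2/3}$ with probability at most $2e^{-cn^{4/3}}$.

For fixed parameters, Lemma 5.1 gives $\Psi=P$ and $\operatorname{tr}P=k_0$ with probability $1-o(1)$. By the moment bound on $\|H\|_2$, the mean of the extension is thus within $o(n)$ of the expectation in the statement.

The value of $T$ does not depend on the choice of $X_\perp$, and nearby frames have comparably near complements. Hence on $\mathcal E$, $T$ is $O(n)$-Lipschitz in the parameters. These have a $1/n$-net of size $e^{O(n\log n)}$. A union bound proves the lemma with $\Psi$ in place of $P$.

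In particular, $\operatorname{tr}\Psi=k_0+o(n)$ for all $X$. Since $\Psi\succeq P$ and $\operatorname{tr}P\ge k_0$, the trace norm of $\Psi-P$ is $o(n)$. Replacing $\Psi$ by $P$ therefore changes each quantity by $o(n)$. ∎

### 5.2 Curvature on the kernel

**Lemma 5.3.** *For fixed parameters and large $N$, we have $\mathbb E\operatorname{tr}(PH)=0$ and $\mathbb E\|PHP\|^2\ge cn$.*

*Proof.* Multiplying every $B_a$ on the right by the same signed permutation preserves the law of $B$ and conjugates $\bar P$. Hence $\mathbb E\bar P$ is a scalar matrix. The first claim follows because $\mathbb ED_a=0$ and $\operatorname{tr}S=0$. By Lemma 5.2, we also have $\bar P\succeq cnI$ with probability $1-o(1)$.

For a GOE matrix $D$ and fixed matrices $U,V$,
$$\mathbb E\operatorname{tr}(UDVD)=\big(\operatorname{tr}U\operatorname{tr}V+\operatorname{tr}(UV^\top)\big)/n.$$
Applied to the blocks of a fixed orthogonal projector $P'$, this gives, for symmetric $Y$,

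$$
\mathbb E\|P'(Y\otimes D)P'\|^2=\tfrac1n\operatorname{tr}(\bar P'Y\bar P'Y)+O(\|Y\|^2). \tag{7}
$$

The trace on the right is nonnegative, and it is at least $c^2n^2\|Y\|^2$ when $\bar P'\succeq cnI$. By independence of the $D_a$,
$$\mathbb E\|PHP\|^2\ge cn\sum_a\|Y_a\|^2+\mathbb E\|P(S\otimes I)P\|^2 .$$
It remains to bound the last term below by $cn\|S\|^2$.

Write $B=WO$ with $W=(BB^\top)^{1/2}$. The factors $W$ and $O$ are independent. Since $B_a^\top K=O_a^\top WK$, the projector $P_0$ onto $\{WK:K\in\ker J\}$ depends only on $O$. Moreover,
$$P_0\succeq\|W\|_2^{-2}(I\otimes W)P(I\otimes W).$$
By (6), fact (G3) applies to $B$ after rescaling. Hence $\bar P_0\succeq c\bar P\succeq c'nI$ with probability $1-o(1)$.

Let $M=W^{-2}$ on the event $cI\preceq W\preceq CI$ given by (G3), and let $M=0$ otherwise. Its law is invariant under orthogonal conjugation. So its second moment operator is scalar on the traceless symmetric matrices and on $\mathbb RI$. By (G3), the traceless part of $M$ has expected squared norm at least $cn$, and $\mathbb E(\operatorname{tr}M)^2\ge cn^2$. Both scalars are therefore at least $c/n$.

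Thus the second moment operator of $M$ dominates a constant multiple of that of $D$. Since $M$ is independent of $P_0$, (7) yields
$$\mathbb E\|P_0(S\otimes M)P_0\|^2\ge cn\|S\|^2 .$$
When $M\neq0$, the form $S\otimes M$ on $\operatorname{range}P_0$ is the pullback of the form $S\otimes I$ on $\ker J$ under the bounded map $K\mapsto W^{-1}K$. Hence $\|P_0(S\otimes M)P_0\|\le C\|P(S\otimes I)P\|$, which gives the required bound. ∎

**Theorem 5.1.** *Fix $p\ge2$ and $\varepsilon>0$, and let the data follow (5).*

1. *If $n<(N+1)(p-1)/2+1$, then almost surely there is no exact frame.*
2. *If $n\ge(1+\varepsilon)N(p-1)/2$, then every second-order stationary point of (JD) is an exact frame, with probability tending to one as $N\to\infty$. The convergence is uniform in $n$, $\gamma$ and the $A_a^0$.*

*Proof.* The first part follows from Proposition 3.2. For the second, Theorem 4.1 lets us assume (6). We work on the intersection of $\mathcal E$ with the event of Lemma 5.2.

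Suppose $X$ is second-order stationary and $f(X)>0$. By (2), we may choose $(Y_1,\dots,Y_N,S)$ to be the normalization of
$$\Big(\gamma R_1,\dots,\gamma R_N,\ \Lambda-\sum_aR_a^2\Big).$$

Let $K\in\ker J$ be such that the columns of $Z=X_\perp K$ are orthogonal to $\mathcal U$. Then $A_aZ=\gamma G_aZ$, so the first sum in (3) vanishes. Since $\sum_aR_a^2\succeq0$, the inequality $\mathcal Q(Z)\ge0$ implies $\langle K,HK\rangle\ge0$.

These $K$ form a subspace of codimension at most $p^2$ in $\ker J$. Hence $PHP$ has at most $p^2$ negative eigenvalues. As $\|H\|_2\le C$, it follows that
$$\|PHP\|^2\le C\operatorname{tr}(PH)+2C^2p^2 .$$
By Lemmas 5.2 and 5.3, the left side is at least $cn-o(n)$ and the right side is $o(n)$. This is a contradiction for large $N$. ∎

**Remark 3.** For a sufficiently large penalty parameter, the second-order stationary points of the constraint dissolving function near the Stiefel manifold are second-order stationary for the constrained problem [1, 19]. Theorems 4.1 and 5.1 therefore cover these points as well.

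**Remark 4.** The sizes $(n,p,N)$ tested in [1] fall into three regimes.

* At $(100,5,10)$, Theorem 4.1 applies.
* At $(100,5,30)$, the greedy bound gives only four columns, while Theorem 3.1 gives seven for all symmetric data. A zero value is then no evidence that the planted frame has been recovered.
* At $(100,5,100)$, independent noise with a density almost surely leaves no exact frame. Exact solvability at this size would require further structure in the data.

## 6. Conclusion

Any $N$ Hermitian matrices of order $n$ have simultaneously diagonal compressions of size $\lceil n/(\lfloor N/2\rfloor+1)\rceil$, and no larger size can be guaranteed. Real symmetric matrices obey the same law up to two columns. For worst-case data, second-order stationarity certifies exactness only at about twice the dimension needed for existence. For noisy planted data, the two thresholds agree asymptotically.

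Several questions remain open. The exact real threshold is undetermined for general $n$ and $m$, and the worst-case landscape is undecided for $N(p-1)<n<(N+1)(p-1)$. Theorem 5.1 keeps $p$ fixed. Finally, the existence proofs are nonconstructive, and we do not know whether the frames they provide can always be approximated in polynomial time.
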